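# Normal Approximation to Posterior Marginals with More Than $\sqrt n$ Covariates: A Criterion for the Existence of a Prior

Claude

*Autonomous unpublished manuscript*

We consider smooth regression models with $p$ parameters, bounded linear predictors and finitely many common shape parameters. Call a prior *calibrated* if the posterior of every linear functional approaches the normal law of the Bernstein–von Mises theorem, in mean square Wasserstein distance and uniformly in the true parameter. We show that a differential identity for the Fisher information of one observation decides whether calibration is possible when $p^2/n\not\to0$.

The identity holds for univariate generalized linear models with any smooth link. Whenever it holds, an explicit prior is calibrated on balanced designs for $p=O(n^c)$, $c<2/3$. The identity fails for negative binomial regression with unknown dispersion and for three-category proportional odds regression. Whenever it fails, no prior on the parameter space, however irregular, is calibrated on any design with an intercept and vanishing leverages, unless $p^2/n\to0$. In both cases efficient estimators of all linear functionals exist on balanced designs with $p=O(n^c)$, $c<2/3$.

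Key words: Bernstein–von Mises theorem, generalized linear model, high dimension, linear functional, objective prior, posterior mean.

AMS Subject Classification: Primary 62F15, 62J12.

## 1. Introduction

Many regression problems involve independent responses $x_1,\dots,x_n$ with densities

$$f(x_i;\,z_i^T\alpha,\,\gamma),\qquad i=1,\dots,n, \tag{1.1}$$

where $z_i\in\mathbb R^q$ is a vector of covariates and $\gamma$ is a common shape parameter of fixed dimension. Without $\gamma$, this covers the univariate generalized linear models (GLMs), the link being absorbed in $f$. With $\gamma$, it covers unknown dispersion, negative binomial counts and ordinal responses. The dimension $p$ of $\beta=(\alpha,\gamma)$ may grow with $n$.

Ghosal [6] proved that the posterior in a GLM is asymptotically normal if $(p^4\log p)/n\to0$. He noted that this is more than a frequentist needs, and asked whether weaker conditions suffice for linear functionals. Katsevich [8] has since reduced the condition to $p^2/n\to0$ for canonical links. Li and Lu [9] treat several non-canonical links in sparse models, again with active dimension $o(\sqrt n)$. At the other extreme, Sáenz and Sur [14] describe posterior marginals when $p$ is proportional to $n$, where the limits are no longer the classical ones.

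For a frequentist, $\sqrt n$ is not a real barrier. The maximum likelihood estimate may be off by $p/\sqrt n$ standard errors, but the bias can be subtracted. Lin *et al.* [10] do so by the jackknife for $p$ up to about $n^{2/3}$. A Bayesian can only choose a prior. We therefore ask whether *any* prior makes the usual normal approximation valid for all linear functionals beyond $\sqrt n$.

The answer depends on the family $f$. Let $I(t,\gamma)$ be the Fisher information of $f(\cdot\,;t,\gamma)$ and put $w=I_{tt}$. The criterion is that

$$\omega(t,\gamma):=\frac{\nabla_\gamma w-\partial_t I_{t\gamma}}{w}=\nabla K(\gamma)\quad\text{for a function $K$ of $\gamma$ alone.} \tag{1.2}$$

As in [6], the parameter space is defined by a bound on the linear predictors. The approximation is required in mean square, uniformly in the true value.

If (1.2) holds, as it does vacuously for every univariate link, an explicit prior works for $p=O(n^c)$, $c<2/3$, on designs as evenly spread as a Gaussian sample. If (1.2) fails, every prior fails once $p^2/n\not\to0$, on every design with an intercept and vanishing leverages. The prior may depend on $n$ and on the design, and it need not have a density. On evenly spread designs, efficient estimation remains possible for $p=O(n^c)$, $c<2/3$. In these models the Bayesian thus needs a stronger growth condition than the frequentist, whatever the prior.

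The closest idea is due to Hartigan [7]. In fixed dimension he found the differential equation that a smooth prior must solve for the posterior mean to have bias $o(n^{-1})$. Sakai, Matsuda and Kubokawa [15] extended it to regression and gave its integrability condition. For canonical exponential families the solution is the determinant of the information; see Miyata and Yanagimoto [11]. Arellano and Bonhomme [1] showed that bias-reducing weights for individual effects in panel models must in general depend on the data.

Those results use Laplace expansions, which are unavailable for an arbitrary prior. Our main step (Theorem 2.2) shows that Hartigan's equation survives in high dimension without any regularity of the prior. The log prior density is replaced by a quantity built from the Kullback–Leibler distance to the prior predictive distribution.

A negative result for all priors was also obtained by Ritov *et al.* [13], in the white noise model. Its cause is shrinkage in coordinates whose range is below the noise level. Here every direction is well estimated, and the cause is a vector field that is not a gradient.

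Section 2 contains the results, and derives them from a series of lemmas which are proved in Section 3. Section 4 applies the criterion to standard models.

## 2. Setup and Main Results

It is convenient to allow a vector predictor. Let $x_1,\dots,x_n$ be independent, with positive densities $f(x_i;\theta_i)$ relative to a $\sigma$-finite measure. Here $\theta_i=Z_i\beta\in\mathbb R^m$, the $Z_i$ are known $m\times p$ matrices, and $m$ is fixed. In model (1.1), $\theta_i=(z_i^T\alpha,\gamma)$ and $p=q+m-1$.

Fix compact convex sets $D_0,D\subset\mathbb R^m$ with nonempty interiors, such that $D_0$ lies in the interior of $D$. Put

$$\Theta=\{\beta:Z_i\beta\in D\text{ for all }i\},\qquad \Theta_0=\{\beta:Z_i\beta\in D_0\text{ for all }i\},$$

and assume $\Theta_0\neq\emptyset$. A *prior* $\Pi$ is any probability measure on $\Theta$. The true value $\beta_0$ ranges over $\Theta_0$. Dependence on $n$ is mostly suppressed.

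Write $\ell=\log f$, let $s,\ell'',\ell'''$ be its first three derivatives in $\theta$, and let $I(\theta)$ be the Fisher information. A subscript $i$ on these means evaluation at $x_i$ and $\theta_{0i}=Z_i\beta_0$. Set

$$B(\beta)=\sum_iZ_i^TI(\theta_i)Z_i,\qquad M_i(\beta)=Z_iB(\beta)^{-1}Z_i^T,\qquad \Delta=B^{-1}\sum_iZ_i^Ts_i. \tag{2.1}$$

Functions of $\beta$ and expectations are taken at $\beta_0$ unless indicated otherwise.

For a vector $a$ with $a^TB^{-1}a=1$, let $\Pi_a$ be the posterior law of $a^T(\beta-\beta_0)$. With $W$ the quadratic Wasserstein distance, define

$$\rho_n(\Pi)=\sup_{\beta_0\in\Theta_0}\ \sup_a\ E\,W^2\big(\Pi_a,\ N(a^T\Delta,1)\big). \tag{2.2}$$

A sequence of priors is *calibrated* if $\rho_n(\Pi)\to0$. This is the Bernstein–von Mises statement for linear functionals, with convergence of second moments. Under (A0) and (A1) below it implies that posterior means are efficient and that equal-tailed credible intervals have their nominal coverage in the limit.

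Our main result is the following. Conditions (A0)–(A3) and the term "balanced" are explained after it.

**Theorem 2.1.** *Consider model* (1.1) *under* (A0) *and* (A1).

(a) *Suppose that* (1.2) *holds on $D$, with $K=0$ if there is no $\gamma$. If the design is balanced and $p=O(n^c)$ for some $c<2/3$, then the prior*

$$\pi(\alpha,\gamma)\propto e^{-qK(\gamma)}\det\Big[\sum_iw(z_i^T\alpha,\gamma)\,z_iz_i^T\Big],\qquad(\alpha,\gamma)\in\Theta, \tag{2.3}$$

*is calibrated.*

(b) *Suppose that* (1.2) *fails on $D_0$, that $z_{i1}=1$ for all $i$, and that $p\to\infty$. There is $c_1>0$ such that, for all large $n$ and every prior $\Pi$,*

$$\rho_n(\Pi)\ge c_1\min(1,\,p^2/n). \tag{2.4}$$

*This remains true if the supremum in* (2.2) *is restricted to those $\beta_0$ whose slopes $\alpha_2,\dots,\alpha_q$ all vanish.*

(c) *Let the design be balanced and $p=O(n^c)$, $c<2/3$. Whether or not* (1.2) *holds, there is an estimator $\hat\beta$ with*

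$$\sup_{\beta_0\in\Theta_0}\sup_a E\,[a^T(\hat\beta-\beta_0-\Delta)]^2\to0. \tag{2.5}$$

*If $p^2/n\to0$, the uniform prior on $\Theta$ is calibrated.*

Hence, when (1.2) fails and the design is balanced and has an intercept, a calibrated prior exists if and only if $p^2/n\to0$.

**(A0)** The function $\ell(x;\cdot)$ is four times continuously differentiable near $D$. Its derivatives of orders one to four are bounded on $D$ by some $J(x)\ge1$, where $\sup_{\theta\in D}E_\theta e^{c_0J}<\infty$ for some $c_0>0$. On $D$ the parameter is identifiable and $I(\theta)$ is positive definite.

No concavity is assumed. Differentiation under the integral shows that $I$ is twice continuously differentiable.

**(A1)** The matrix $A=\sum_iZ_i^TZ_i$ is positive definite, and $\eta=\max_i\eta_i\to0$, where $\eta_i=\|Z_iA^{-1/2}\|$.

Our statements are invariant under linear changes of $\beta$. We therefore use coordinates in which $A$ is the identity. In these coordinates $\sum\eta_i^2\le p\le mn\eta^2$, the set $\Theta$ has diameter $O(\sqrt n)$, and the eigenvalues of $B$ are bounded away from zero and infinity. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $\beta_0$ or $a$.

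The remaining two conditions play no part in the lower bound.

**(A2)** The prior has density proportional to $e^{V}$ on $\Theta$, where $V$ is twice continuously differentiable, $\|\nabla V\|\le C\eta\sqrt p$ and $\|\nabla^2V\|\le C\eta^2$.

This covers the uniform prior and, by Lemma 2.2, Jeffreys' prior and (2.3).

**(A3)** With $\kappa=\sup_{\|u\|=1}\sum_i\|Z_iu\|^3$, we have $(\eta^2+\kappa)\sqrt p\,(\log n)^k\to0$ for every $k$.

Design conditions of this kind go back to Portnoy [12]. Note that $\kappa\le\eta$. We call the design *balanced* if $\eta^2\le C(p+\log n)/n$ and $\kappa\le Cn^{-1/2}$. A balanced design with $p=O(n^c)$, $c<2/3$, satisfies (A3). An intercept together with standard Gaussian covariates is balanced with probability tending to one when $p\le n^{2/3}$, because an $n\times p$ Gaussian matrix has $\ell^2\to\ell^3$ norm $O(\sqrt p+n^{1/3})$.

Theorem 2.1 follows from two results for general $Z_i$. Both involve Hartigan's vector field

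$$h(\beta)=\sum_iZ_i^Th_i,\qquad (h_i)_j=\sum_{k,l}(M_i)_{kl}\,\partial_lI_{jk}(\theta_i). \tag{2.6}$$

The first concerns an arbitrary prior. Let $b(\beta_0)$ be the bias of the posterior mean. Let $P_\beta$ be the law of the data and $P_\Pi=\int P_\beta\,d\Pi$, and put

$$\Psi(\beta)=\tfrac12\log\det B(\beta)-\mathrm{KL}(P_\beta\,\|\,P_\Pi).$$

Let $\varepsilon_i$ be the supremum, over unit vectors $e\in\mathbb R^m$, of the expected squared $W$-distance between the posterior law of $e^T(\theta_i-\theta_{0i})$ and $N(e^TZ_i\Delta,\,e^TM_ie)$. Then $\varepsilon(\beta_0)=p^{-1}\sum\varepsilon_i$ is an average error of the normal approximation for the $n$ predictors. Since $\sum\|M_i\|\le Cp$, we have $\varepsilon\le C\rho_n(\Pi)$.

**Theorem 2.2.** *Assume* (A0) *and* (A1). *For every prior, every $\beta_0\in\Theta_0$ and every $v\in\mathbb R^p$,*

$$\big|v^T(Bb+h-\nabla\Psi)\big|\le Cp\,(\eta+\sqrt\varepsilon+\varepsilon)\,\max_i\|Z_iv\|, \tag{2.7}$$

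*where $C$ depends only on $f$ and $D$.*

For a smooth prior in fixed dimension, $\Psi$ is asymptotically the log prior density up to a constant (Clarke and Barron [5]). For normal means, the identity $b=\nabla\Psi$ is exact and follows from the classical formula for the posterior mean (see Brown [4]). The force of (2.7) is that $\nabla\Psi$ integrates to zero around every closed curve, whatever the prior.

**Theorem 2.3.** *Assume* (A0)–(A3) *and put $b_V=B^{-1}(\nabla V-h)$. Uniformly in $\beta_0\in\Theta_0$ and $a$,*

$$E\,W^2\big(\Pi_a,\ N(a^T\Delta+a^Tb_V,\,1)\big)\to0, \tag{2.8}$$

*and the expected total variation distance also tends to zero. In particular, the prior is calibrated if and only if $\sup_{\Theta_0}\|\nabla V-h\|\to0$.*

*Moreover, if $\tilde\beta$ is the posterior mean under the uniform prior, then $\hat\beta=\tilde\beta+B(\tilde\beta)^{-1}h(\tilde\beta)$ satisfies* (2.5).

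We need five lemmas. Lemma 2.1 describes how one observation changes an arbitrary distribution, and Lemma 2.2 collects facts about $h$. The other three serve Theorem 2.3. They remove the tail of the posterior, expand its central part, and evaluate the leading correction.

For a probability measure $Q$ on $\mathbb R^m$, put $\mu(Q)=\int y\,dQ$, $N(Q)=\int yy^T\,dQ$ and $\tau(Q)=\int\|y\|^3\,dQ$.

**Lemma 2.1.** *Assume* (A0). *Let $\theta\in D_0$, let $Q$ be a probability measure on $D-\theta$, and let $x$ have density $f(\cdot\,;\theta)$. Put $\lambda(y)=\ell(x;\theta+y)-\ell(x;\theta)$ and $dQ^x\propto e^\lambda dQ$. Write $\mu,N,\tau$ for the moments of $Q$. With constants depending only on $f$ and $D$:*

(a) $\tau\le C\,E\tau(Q^x)$;

(b) *$E\mu(Q^x)$, $EN(Q^x)$ and $E[\mu(Q^x)\mu(Q^x)^T]$ differ from $\mu$, $N$ and $\mu\mu^T$ respectively by $O(\tau)$;*

(c) $\displaystyle E\Big[s\log\int e^\lambda dQ\Big]=I(\theta)\mu+\tfrac12E\Big[s\,\big\{\operatorname{tr}\big((\ell''+ss^T)N\big)-(s^T\mu)^2\big\}\Big]+O(\tau).$

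**Lemma 2.2.** *Assume* (A0) *and* (A1). *On $\Theta$ we have $\|h\|\le C\eta\sqrt p$ and $\|\nabla h\|\le C\eta^2$, and $V=\log\det B$ satisfies* (A2).

*In model* (1.1), *put $G=\sum w(\theta_i)z_iz_i^T$ and $\nu_i=w(\theta_i)z_i^TG^{-1}z_i$, so that $\sum\nu_i=q$. Then $V=\log\det G$ satisfies* (A2), *and*

$$h^Td\beta=d\log\det G-\sum_i\nu_i\,\omega(\theta_i)^Td\gamma+\sum_io_i^Td\theta_i, \tag{2.9}$$

*where $\sum\|o_i\|\le C$ and $\max\|o_i\|\le C\eta^2$.*

In the next three lemmas (A0)–(A3) are assumed and $n$ is large. Put $\Lambda=\log n$, and write $X\lesssim Y$ if $X\le C\Lambda^kY$ for constants $C$ and $k$. Put $\Delta_i=Z_i\Delta$ and

$$R=\sum_iZ_i^T(\ell_i''+I_i)Z_i,\qquad U=R\Delta+\tfrac12\sum_iZ_i^T\ell_i'''[\Delta_i\Delta_i^T+M_i].$$

Here $\ell'''[N]$ is the vector with components $\sum_{k,l}N_{kl}\,\partial_{jkl}\ell$.

**Lemma 2.3.** *Let $\varrho=C_1\sqrt{p\Lambda}$ with $C_1$ sufficiently large. On an event $\Omega$ with $P(\Omega^c)\le Cn^{-2}$,*

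$$\max_iJ(x_i)\le C\Lambda,\qquad\|R\|\le C\eta\sqrt\Lambda,\qquad\|\Delta_i\|\le C\eta_i\sqrt\Lambda\ \text{ for all }i,$$

*and the posterior probability of $\{\|\beta-\beta_0\|>\varrho\}$ is at most $n^{-2}$.*

**Lemma 2.4.** *On $\Omega$ there is a vector $\bar u$, depending on the data, such that*

(a) $\|\bar u-\Delta\|\lesssim\eta\sqrt p$ *and* $\|\bar u-\Delta-B^{-1}(\nabla V+U)\|\lesssim\eta^2\sqrt p$;

(b) $\int\{1+(y-a^T\bar u)^2\}\,\big|\Pi_a-N(a^T\bar u,1)\big|(dy)\to0$, *uniformly in $\beta_0$, in $a$ and on $\Omega$.*

**Lemma 2.5.** *Uniformly in $\beta_0$ and in unit vectors $v$, $E[v^T(U+h)]^2\to0$.*

*Proof of Theorem 2.2.* Hold $P_\Pi$ fixed and regard $F=-\mathrm{KL}(P_\beta\|P_\Pi)$ as a function of $n$ free arguments $\theta_1,\dots,\theta_n$. We have $|\log dP_\Pi/dP_\beta|\le C\sum J(x_i)$ and $f(x;\theta+y)\le f(x;\theta)e^{J(x)\|y\|}$. So we may differentiate under the integral.

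Let $Q_i$ be the posterior law of $\theta_i-\theta_{0i}$ given all observations except $x_i$. It is independent of $x_i$, and $Q_i^{x_i}$ is the full posterior law of $\theta_i-\theta_{0i}$. The ratio $dP_\Pi/dP_{\beta_0}$ is the product of $\int e^{\lambda_i}dQ_i$ and a factor free of $x_i$, where $\lambda_i$ is as in Lemma 2.1. Since $Es_i=0$,

$$\frac{\partial F}{\partial\theta_i}=E\Big[s_i\log\int e^{\lambda_i}dQ_i\Big]. \tag{2.10}$$

Next we find the moments of $Q_i^{x_i}$. Fix a unit vector $e$. Couple a posterior draw $T$ of $e^T(\theta_i-\theta_{0i})$ with a variable $T'$ whose conditional law given the data is $N(e^TZ_i\Delta,e^TM_ie)$, so that $E(T-T')^2\le\varepsilon_i$.

The variable $e^TZ_i\Delta$ is a sum of independent centred terms, with variance $e^TM_ie\le C\eta_i^2$ and fourth moment at most $C\eta_i^4$. Hence $ET'^2=2e^TM_ie$ and $E|T'|^3\le C\eta_i^3$. As $T$ is bounded, considering separately $|T|\le2|T'|$ and $|T|>2|T'|$ gives $|T|^3\le8|T'|^3+C(T-T')^2$.

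Put $\delta_i=\eta_i^3+\eta_i\sqrt{\varepsilon_i}+\varepsilon_i$. The Cauchy–Schwarz inequality and polarization now yield

$$E\tau(Q_i^{x_i})=O(\delta_i),\quad EN(Q_i^{x_i})=2M_i+O(\delta_i),\quad E[\mu\mu^T(Q_i^{x_i})]=M_i+O(\delta_i).$$

Also $E\mu(Q_i^{x_i})=Z_ib$. Apply Lemma 2.1 conditionally on the observations other than $x_i$. By parts (a) and (b), these four relations hold for $Q_i$ as well, up to $O(\delta_i)$. Part (c) and (2.10) then give

$$\frac{\partial F}{\partial\theta_i}=I_iZ_ib+E\Big[s_i\operatorname{tr}\big\{(\ell_i''+\tfrac12s_is_i^T)M_i\big\}\Big]+O(\delta_i).$$

We have $\partial_lI_{jk}=E(\ell''_{jl}s_k+\ell''_{kl}s_j+s_js_ks_l)$, and $M_i$ is symmetric. So the $j$th component of the middle term is $\sum_{k,l}(M_i)_{kl}(\partial_lI_{jk}-\frac12\partial_jI_{kl})$. Multiplying by $(Z_iv)^T$ and summing over $i$,

$$v^T\nabla F=v^T\big(Bb+h-\tfrac12\nabla\log\det B\big)+O\Big(\max_i\|Z_iv\|\sum_i\delta_i\Big).$$

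Finally, $\sum\delta_i\le p(\eta+\sqrt\varepsilon+\varepsilon)$. □

*Proof of Theorem 2.3.* For any $y_0$ we have $W^2(P,P')\le2\int(y-y_0)^2|P-P'|(dy)$. Thus, on $\Omega$, Lemma 2.4(b) shows that $\Pi_a$ is within $o(1)$ of $N(a^T\bar u,1)$ in both distances. By Lemma 2.4(a) and (A3),

$$a^T(\bar u-\Delta-b_V)=a^TB^{-1}(U+h)+o(1)\quad\text{on }\Omega.$$

The right side tends to zero in mean square by Lemma 2.5.

Off $\Omega$, the squared distance in (2.8) is at most $C\{n+(a^T\Delta)^2\}$. Its contribution vanishes because $P(\Omega^c)\le Cn^{-2}$ and $E(a^T\Delta)^4\le C$. This proves (2.8). The criterion for calibration follows by the triangle inequality.

Now take $V=0$. On $\Omega$, Lemma 2.4(b) gives $\|\tilde\beta-\beta_0-\bar u\|\to0$. So $\tilde\beta-\beta_0=\Delta+v$ with $\|v\|\lesssim1+\eta\sqrt p$. Also $\|\Delta\|^2=\sum\|\Delta_i\|^2\lesssim p$. By Hölder's inequality and Lemma 2.2,

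$$\|B(\tilde\beta)-B\|\le C\big(\max_i\|\Delta_i\|+\kappa\|v\|\big)\lesssim\eta,\qquad\|h(\tilde\beta)-h\|\lesssim\eta^2\sqrt p.$$

Hence $\|B(\tilde\beta)^{-1}h(\tilde\beta)-B^{-1}h\|\lesssim\eta^2\sqrt p$, and $\hat\beta-\beta_0-\Delta=B^{-1}(U+h)+o(1)$ on $\Omega$. Since $\|\hat\beta-\beta_0\|\le C\sqrt n$ always, (2.5) follows as before. □

*Proof of Theorem 2.1.* (a) Let $V=\log\det G-qK(\gamma)$. In our coordinates the gradient of $qK(\gamma)$ is $O(p/\sqrt n)$ and its Hessian is $O(p/n)$. Since $p/n\le m\eta^2$, Lemma 2.2 shows that (A2) holds. By (2.9) and (1.2),

$$\|\nabla V-h\|^2=\Big\|\sum_iZ_i^To_i\Big\|^2\le\sum_i\|o_i\|^2\le C\eta^2.$$

Theorem 2.3 applies.

(b) Suppose that $\omega^Td\gamma$ integrated to zero around every closed polygon in $D_0$. It would then be the differential of a function $K$ with $\partial_tK=0$, and (1.2) would hold on $D_0$. So we may fix a closed polygon in $D_0$ with $\oint\omega^Td\gamma=c_2>0$.

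Lift it to $\Theta_0$ by taking intercept $t$, zero slopes and shape $\gamma$. Along the lifted curve every $\theta_i$ equals $(t,\gamma)$. The curve therefore has length $O(\sqrt n)$, and (2.9) gives

$$\oint h^Td\beta=-c_2q+O(1). \tag{2.11}$$

Integrate (2.7) around this curve. The term $\nabla\Psi$ contributes nothing. With $\bar\varepsilon$ the supremum of $\varepsilon$ on the curve,

$$\oint(Bb)^Td\beta=c_2q+O\big(1+p(\eta+\sqrt{\bar\varepsilon}+\bar\varepsilon)\big). \tag{2.12}$$

Let $\rho$ be the supremum in (2.2) restricted to the curve. Then $\bar\varepsilon\le C\rho$. Also $\|b\|\le C\sqrt\rho$, because $E\Delta=0$ and the difference of two means is at most $W$. For large $n$, (2.12) therefore gives

$$c_2p/2\le C\{\sqrt{n\rho}+p(\sqrt\rho+\rho)\},$$

which implies (2.4).

(c) Both claims follow from Theorem 2.3. For the second, note that $\|h\|\le C\eta\sqrt p\to0$. □

The proof also locates the failure. Let $\bar\theta=n^{-1}\sum\theta_i$, whose components are the average linear predictor and $\gamma$.

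**Corollary 2.1.** *In the situation of Theorem* 2.1(b), *let $p^2/n\to\infty$.*

(a) *Suppose the priors satisfy $\sup_{\Theta_0}\varepsilon\to0$. Then for large $n$, at some $\beta_0$ with zero slopes, the posterior mean of $\bar\theta$ has bias of norm at least $cp/n$.*

(b) *Suppose* (A2) *and* (A3) *hold, and consider equal-tailed credible intervals of a fixed level. Their smallest coverage, over such $\beta_0$ and the components of $\bar\theta$, tends to zero.*

*Proof.* On the curve above, $(Bb)^Td\beta=n\,\bar b^{\,T}I(\theta)\,d\theta$, where $\bar b=n^{-1}\sum Z_ib$. So (a) follows from (2.12). By (2.11), the same bound holds with $b_V$ in place of $b$. The standard errors of $\bar\theta$ are $O(n^{-1/2})$. Hence the shift in (2.8) is at least $cp/\sqrt n$ in absolute value for one of its components, which proves (b). □

**Remark 2.1.** Theorem 2.1(b) uses second moments and uniformity in $\beta_0$. It also excludes a uniform normal approximation in probability whenever $\{a^T(\beta-\beta_0)\}^2$ is uniformly integrable under the joint law of the data and a posterior draw. We have not excluded convergence in probability for priors lacking this property. Nor do we claim that the exponent $2/3$ in parts (a) and (c) is the best possible.

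## 3. Proof of the Lemmas

We use the following standard facts.

**(F1)** Let $X_i$ be independent, centred, symmetric $p\times p$ matrices with $EX_i^j\preceq\frac{j!}2r^{j-2}A_i^2$ for $j\ge2$, and let $\sigma^2=\|\sum A_i^2\|$. Then $P(\|\sum X_i\|>x)\le2p\exp\{-x^2/(2\sigma^2+2rx)\}$ (Tropp [16], Theorem 6.2).

**(F2)** Let $e^{-\phi}$ be a probability density on a convex set, with $\nabla^2\phi\succeq c\,\mathrm{Id}$. Every 1-Lipschitz function $g$ satisfies $Ee^{x(g-Eg)}\le e^{x^2/(2c)}$ for all real $x$ (see Bobkov and Ledoux [2]).

**(F3)** If that convex set is $\mathbb R^p$ and $\nabla^2\phi$ is bounded, the covariance matrix lies between $(E\nabla^2\phi)^{-1}$ and $E[(\nabla^2\phi)^{-1}]$. These are the Cramér–Rao and Brascamp–Lieb inequalities [3].

**(F4)** Marginals of log-concave functions are log-concave (Prékopa's theorem; see [3]).

*Proof of Lemma 2.1.* Let $d$ be the diameter of $D$. Since $|\lambda(y)|\le J\|y\|$, we have $Q^x\ge e^{-2dJ}Q$. This gives (a), because $Ee^{-2dJ}\ge e^{-2dEJ}\ge c$.

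Put $r=c_0/4$, and suppose first that $Q$ is carried by $\{\|y\|\le r\}$. For $0\le\sigma\le1$ let $dQ_\sigma\propto e^{\sigma\lambda}dQ$. Then $Q_\sigma\le e^{2rJ}Q$.

The third derivative in $\sigma$ of $\log\int e^{\sigma\lambda}dQ$ and the second derivative of $\mu(Q_\sigma)$ are third order cumulants of $(y,\lambda)$ under $Q_\sigma$. The first derivatives of $N(Q_\sigma)$ and $\mu\mu^T(Q_\sigma)$ are likewise sums of products of moments of total order three. By Hölder's inequality, all four are $O(\tau^*)$, where $\tau^*=J^3e^{2rJ}\tau$.

Expand in $\sigma$ and insert $\lambda(y)=s^Ty+\frac12y^T\ell''y+O(J\|y\|^3)$. Up to errors $O(\tau^*)$,

$$\log\int e^\lambda dQ=s^T\mu+\tfrac12\operatorname{tr}(\ell''N)+\tfrac12s^T(N-\mu\mu^T)s,$$

$$\mu(Q^x)=\mu+(N-\mu\mu^T)s,\qquad N(Q^x)=N,\qquad\mu\mu^T(Q^x)=\mu\mu^T.$$

Since $Es=0$ and $EJ^4e^{2rJ}\le C$, parts (b) and (c) follow in this case.

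In general, put $\chi=Q(\|y\|>r)\le\tau/r^3$. If $\chi>1/2$, then $\tau\ge r^3/2$, and there is nothing to prove because all the terms are bounded.

Otherwise let $Q'$ be $Q$ conditioned on $\|y\|\le r$. Its moments differ from those of $Q$ by $O(\chi)$. Define $\xi(x)\ge0$ by

$$\int e^\lambda dQ=(1-\chi)(1+\xi)\int e^\lambda dQ'.$$

The moments of $Q^x$ and $Q'^x$ differ by $O(\xi)$, and $0\le\log(1+\xi)\le\xi$. Moreover $\xi\le2e^{rJ}\int_{\|y\|>r}e^\lambda dQ$. A change of measure gives

$$E(J\xi)\le2\int_{\|y\|>r}E_{\theta+y}(Je^{rJ})\,Q(dy)\le C\chi.$$

Replacing $Q$ by $Q'$ thus changes every term in (b) and (c) by $O(\tau)$. As $\tau(Q')\le2\tau$, the proof is complete. □

*Proof of Lemma 2.2.* Let $\|\cdot\|_F$ be the Frobenius norm. We have

$$\Big\|\sum Z_i^Ty_i\Big\|^2\le\sum\|y_i\|^2,\quad\sum\|Z_iNZ_i^T\|_F^2\le\eta^2\|N\|_F^2,\quad\Big\|\sum Z_i^TN_iZ_i\Big\|_F^2\le\eta^2\sum\|N_i\|_F^2. \tag{3.1}$$

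The first holds because $u\mapsto(Z_iu)_i$ is an isometry. The second follows from $\sum\|Z_iN\|_F^2=\|N\|_F^2$. The third is the adjoint of the second.

It follows that $\|h\|^2\le C\sum\|M_i\|_F^2\le C\eta^2p$. Let a dot denote differentiation along a unit vector $v$. By (3.1), $\|\dot B\|_F\le C\eta$, and hence $\sum\|\dot M_i\|_F^2\le C\eta^4$. Therefore

$$\|\dot h\|^2\le C\sum_i\big(\|\dot M_i\|_F^2+\eta^4\|Z_iv\|^2\big)\le C\eta^4.$$

The gradient of $\log\det B$ has the form (2.6) with $\partial_jI_{kl}$ in place of $\partial_lI_{jk}$, so it obeys the same bounds. For $\log\det G$, repeat the argument with $\operatorname{diag}(G^{-1},0)$ in place of $B^{-1}$.

Finally, $G$ is the $\alpha$-block of $B$. So $B^{-1}=\operatorname{diag}(G^{-1},0)+N$, where $0\preceq N\preceq B^{-1}$ and $N$ has rank $m-1$. The contribution $o_i$ of $N$ to $h_i$ satisfies $\|o_i\|\le C\operatorname{tr}(Z_iNZ_i^T)$, which gives both bounds on the $o_i$. The rest of $h^Td\beta$ is

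$$\sum_iz_i^TG^{-1}z_i\,\big\{\partial_tw\,dt_i+\partial_tI_{t\gamma}^{\,T}\,d\gamma\big\},\qquad t_i=z_i^T\alpha.$$

The differential of $\log\det G$ is the same expression with $\nabla_\gamma w$ in place of $\partial_tI_{t\gamma}$. Subtraction gives (2.9). □

In the remaining proofs, $u=\beta-\beta_0$, $L(u)$ is the log likelihood ratio, and $H_{ij}=Z_iB^{-1}Z_j^T$. Note that $\|H_{ij}\|\le C\eta\eta_i$ and $\sum_j\|H_{ij}\|^2\le C\eta_i^2$.

*Proof of Lemma 2.3.* The bound on $J$ follows from Markov's inequality. For $R$, apply (F1) with $r$ and $\sigma^2$ of order $\eta^2$. For each component of $\Delta_i=\sum_jH_{ij}s_j$, apply its scalar case with $r$ of order $\eta\eta_i$ and $\sigma$ of order $\eta_i$. Both applications use $\eta\sqrt\Lambda\to0$.

The Hellinger affinity of $f(\cdot\,;\theta)$ and $f(\cdot\,;\theta+y)$ is $1-\frac18y^TI(\theta)y+O(\|y\|^3)$. By identifiability and compactness, it is at most $e^{-c\|y\|^2}$ throughout $D$. Hence $Ee^{L(u)/2}\le e^{-c\|u\|^2}$, and

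$$P\{L(u)>-c\|u\|^2\}\le e^{-c\|u\|^2/2}.$$

The set $\{u\in\Theta-\beta_0:\|u\|\ge\varrho\}$ has a $(1/n)$-net with at most $e^{Cp\Lambda}$ points. When $\max J(x_i)\le C\Lambda$, the function $L$ is $n$-Lipschitz by (3.1). Also $|V(\beta_0+u)-V(\beta_0)|\le C\eta\sqrt p\,\|u\|$.

For large $C_1$, a union bound therefore shows that, outside an event of probability $Cn^{-2}$,

$$L(u)+V(\beta_0+u)-V(\beta_0)\le-c\varrho^2/2\quad\text{whenever }\|u\|\ge\varrho.$$

The left side is at least $-2$ on $\{\|u\|\le1/n\}$, a ball of volume at least $e^{-Cp\Lambda}$. The volume of $\Theta$ is at most $e^{Cp\Lambda}$. The posterior tail is thus at most $\exp(Cp\Lambda-c\varrho^2/2)\le n^{-2}$. □

*Proof of Lemma 2.4.* We work on $\Omega$, and compare the posterior with a strongly log-concave measure on all of $\mathbb R^p$.

Let $r=\Lambda^{-2}$. Take the remainder of the second order Taylor expansion of $\ell(x_i;\theta_{0i}+y)$. Multiply it by a fixed smooth function of $y/r$ which equals one for $\|y\|\le r$ and zero for $\|y\|\ge2r$. Call the product $T_i(y)$. For all $y\in\mathbb R^m$,

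$$\|\nabla^2T_i(y)\|\le C\Lambda\min(\|y\|,r),\quad\|\nabla T_i(y)\|\lesssim\|y\|^2,\quad\big\|\nabla T_i(y)-\tfrac12\ell_i'''[yy^T]\big\|\lesssim\|y\|^3. \tag{3.2}$$

For $\|y\|>r$, the last bound follows from $\|y\|^2\le\Lambda^2\|y\|^3$. Define

$$\tilde L(u)=u^TB\Delta-\tfrac12u^T(B-R)u+\sum_iT_i(Z_iu),\qquad H(u)=-\nabla^2\tilde L(u).$$

Then $\tilde L(u)=L(u)$ when $\max_i\|Z_iu\|\le r$. By (3.2), Lemma 2.3 and Hölder's inequality,

$$\sup_u\|H(u)-B\|\to0,\qquad\|H(u+v)-B\|\lesssim\eta+\max_i\|Z_iu\|+\kappa\|v\|. \tag{3.3}$$

Let $g=\nabla V(\beta_0)$, and let $\tilde P$ have density proportional to $\exp\{\tilde L(u)+g^Tu\}$. Let $\bar u$ be its mean, put $Y=u-\bar u$, and write $\langle\cdot\rangle$ for expectation under $\tilde P$. By (F2), $\langle\|Z_iY\|^3\rangle\le C\eta_i^3$ and $\langle\max_i\|Z_iY\|\rangle\lesssim\eta$.

(a) Put $\Phi(v)=g+\langle\nabla\tilde L(v+Y)\rangle$. Integration by parts gives $\Phi(\bar u)=0$. Hence

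$$\Phi(\Delta)=\bar H(\bar u-\Delta),\qquad\bar H=\int_0^1\big\langle H\big(\Delta+Y+\sigma(\bar u-\Delta)\big)\big\rangle\,d\sigma. \tag{3.4}$$

On the other hand,

$$\Phi(\Delta)=g+R\Delta+\sum_iZ_i^T\langle\nabla T_i(\Delta_i+Z_iY)\rangle. \tag{3.5}$$

By (3.1) and (3.2), each of these three terms has norm $\lesssim\eta\sqrt p$. Since $\bar H^{-1}$ is bounded, the first claim follows.

Now apply the second bound of (3.3) with $u=\Delta+Y$, and recall that $\kappa\sqrt p\to0$. For $0\le\sigma\le1$,

$$\big\langle\|H(\Delta+Y+\sigma(\bar u-\Delta))-B\|\big\rangle\lesssim\eta.$$

Thus $\|\bar H-B\|\lesssim\eta$. Taking $\sigma=1$ and using (F3) gives $\|\langle YY^T\rangle-B^{-1}\|\lesssim\eta$. By the last bound of (3.2),

$$\big\|\langle\nabla T_i(\Delta_i+Z_iY)\rangle-\tfrac12\ell_i'''[\Delta_i\Delta_i^T+M_i]\big\|\lesssim\eta\,\eta_i^2.$$

So (3.5) and (3.1) give $\|\Phi(\Delta)-g-U\|\lesssim\eta^2\sqrt p$. With (3.4), this proves the second claim.

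(b) Put $y=a^T(u-\bar u)$. We pass from the normal law to the posterior in three steps.

First consider $\tilde P$. Under it, $y$ has mean zero and a density $e^{-\phi}$ with $\sup|\phi''-1|\to0$. To see this, use the coordinates $B^{1/2}u$, in which $H$ is uniformly close to the identity. The lower bound on $\phi''$ follows from (F4). The upper bound holds because $\phi''$ is a conditional mean of a diagonal entry of the Hessian, minus a conditional variance.

Since $\langle\phi'(y)\rangle=\langle y\rangle=0$, it follows that $\phi'(0)\to0$. So $e^{-\phi}$ converges to the standard normal density and is dominated by $Ce^{-y^2/4}$. This proves (b) with $\tilde P$ in place of the posterior. It also shows that $\langle y^4\rangle\le C$.

Second, let $S=\{u\in\Theta-\beta_0:\|u\|\le\varrho\}$, and let $P_1$ have density proportional to $\exp\{L(u)+g^Tu\}$ on $S$. On this convex set $\|\nabla^2L+B\|\lesssim\eta+\kappa\varrho$, so $P_1$ is strongly log-concave by (A3). Put

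$$S_\sigma=\{u\in S:\max_i\|Z_iu\|\le\sigma r\}.$$

By (F2), the bounds $\|Z_iY\|\le C\eta_i\sqrt\Lambda$ hold for all $i$ with $\tilde P$-probability at least $1-n^{-5}$. By part (a), $\max_i\|Z_i\bar u\|\lesssim\eta+\eta^2\sqrt p$ and $\|\bar u\|\le C\sqrt{p\Lambda}$. Hence $\tilde P(S_{1/2})\ge1-n^{-5}$, provided $C_1$ is large.

The measures $P_1$ and $\tilde P$ are proportional on $S_1$, so $P_1(S_{1/2})\ge(1-n^{-5})P_1(S_1)$. By (F4), $\log P_1(S_\sigma)$ is concave in $\sigma$. It vanishes at $\sigma=d/r$, where $d$ is the diameter of $D$. Therefore

$$-\log P_1(S_1)\le\frac{2d}r\log\frac{P_1(S_1)}{P_1(S_{1/2})}\le n^{-4}.$$

So $P_1$ and $\tilde P$ are within $Cn^{-4}$ in total variation. As $y^2\le Cn$ on $\Theta-\beta_0$, we get $\int y^4dP_1\le C$. The Cauchy–Schwarz inequality then gives $\int(1+y^2)\,d|P_1-\tilde P|\to0$.

Third, the posterior conditioned on $S$ has $P_1$-density proportional to $\exp\{V(\beta_0+u)-g^Tu\}$. The exponent has Lipschitz constant $C\eta^2\varrho\to0$ on $S$. By (F2) this density tends to one in $L^2(P_1)$, and Cauchy–Schwarz applies again. The complement of $S$ contributes at most $Cn\cdot n^{-2}$ by Lemma 2.3. □

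*Proof of Lemma 2.5.* Put $v_i=Z_iv$, so that $\sum\|v_i\|^2=1$. Write $\ell_i'''=\Gamma_i+\zeta_i$ with $\Gamma_i=E\ell_i'''$. Then $v^TU=U_1+U_2+U_3$, where

$$U_1=\sum_{i,j}v_i^T(\ell_i''+I_i)H_{ij}s_j,\qquad U_2=\tfrac12\sum_iv_i^T\Gamma_i[\Delta_i\Delta_i^T+M_i],$$

and $U_3$ is $U_2$ with $\zeta_i$ in place of $\Gamma_i$.

A quadratic form in independent centred vectors with bounded fourth moments has variance at most a constant times the sum of its squared coefficients. Thus

$$\operatorname{Var}U_1\le C\sum_{i,j}\|v_i\|^2\|H_{ij}\|^2\le C\eta^2.$$

Up to a constant, $U_2=\Delta^TN\Delta$, where $\|N\|_F\le C\eta$ by (3.1). So $\operatorname{Var}U_2\le C\|B^{-1}NB^{-1}\|_F^2\le C\eta^2$.

Differentiating $I_{jk}=-E\ell''_{jk}$ gives $\partial_lI_{jk}=-E(\ell''_{jk}s_l+\ell'''_{jkl})$. Since $H_{ii}=E\Delta_i\Delta_i^T=M_i$, we obtain

$$E(U_1+U_2)=-v^Th.$$

It remains to bound $U_3$. Replace $\Delta_i$ by $\Delta_i'=\Delta_i-M_is_i$. This changes $U_3$ by at most $C\sum\|v_i\|\eta_i^3\le C\eta^2\sqrt p$ in $L^2$. The new summands

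$$X_i=v_i^T\zeta_i[\Delta_i'\Delta_i'^T+M_i]$$

have mean zero given the observations other than $x_i$, and $EX_i^2\le C\eta^4\|v_i\|^2$.

For $j\ne i$, let $X_i^{(j)}$ be $X_i$ with the term $H_{ij}s_j$ deleted from $\Delta_i'$. It is free of $x_j$ and still has conditional mean zero. Hence

$$|EX_iX_j|=\big|E(X_i-X_i^{(j)})(X_j-X_j^{(i)})\big|\le C\eta^2\|v_i\|\,\|v_j\|\,\|H_{ij}\|^2.$$

Summing with the help of $2\|v_i\|\|v_j\|\le\|v_i\|^2+\|v_j\|^2$ gives $E(\sum X_i)^2\le C\eta^4$. □

## 4. Applications

In each example, $D$ is any compact convex set inside the natural range of the parameter. Statements that a prior is calibrated refer to balanced designs with $p=O(n^c)$, $c<2/3$. Statements that no prior is calibrated refer to designs with an intercept, $\eta\to0$ and $p^2/n\not\to0$.

**Univariate GLMs.** Let $f(x;t)=\exp[xg(t)-\psi(g(t))]$. Suppose that $g$ has four continuous derivatives, that $g'\ne0$, and that $g(D)$ lies in the interior of the natural parameter space. Then (A0) holds with $J=C(1+|x|)$, and the prior $\det B(\beta)$ is calibrated. This answers the question in [6] for every such link, including the probit, the complementary log-log, and links with non-concave likelihood.

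The choice of prior is essentially forced. Here $h=\nabla\log\det B$. Suppose $p\ge c\sqrt n$ and let $\Pi$ be any calibrated prior. Integrating (2.7) along segments of $\Theta_0$ shows that

$$\mathrm{KL}(P_\beta\|P_\Pi)=c_n-\tfrac12\log\det B(\beta)+o(p),$$

uniformly on $\Theta_0$, for some constants $c_n$.

**Dispersion and location families.** For normal or gamma responses with precision parameter $\gamma$ and any smooth link, $I_{t\gamma}=0$ and $w=\gamma w_0(t)$. So (1.2) holds with $K=\log\gamma$, and the prior $\det\sum w_0(z_i^T\alpha)z_iz_i^T$ is calibrated.

If $f=f_0(x-t;\gamma)$ satisfies (A0), the information is free of $t$. Then $K=\log w$, and (2.3) is the uniform prior.

**Negative binomial regression.** Let $x$ have mean $e^t$ and variance $e^t+e^{2t-\gamma}$, with $\gamma$ unknown. Condition (A0) holds with $J=C(1+x)$. Here $I_{t\gamma}=0$ and $w=e^{t+\gamma}/(e^t+e^\gamma)$, so

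$$\omega=\frac1{1+e^{\gamma-t}}.$$

This depends on $t$ on every open set, so no prior is calibrated.

The conflict is easy to describe. At zero slopes, correct centring of the intercept asks for a prior that varies like $w^q$ in $t$. Correct centring of $\gamma$ asks for a prior that is flat in $\gamma$. No function does both, because $\log w$ is not a sum of a function of $t$ and a function of $\gamma$.

If $\gamma$ is known, the model is a univariate GLM. Thus one additional unknown parameter lowers the exponent of the attainable dimension from at least $2/3$ to exactly $1/2$.

**Proportional odds regression.** Take three ordered categories with

$$P(x\le1)=F_1=(1+e^t)^{-1},\qquad P(x\le2)=F_2=(1+e^{t-\gamma})^{-1},\qquad\gamma>0.$$

The score for $t$ takes the values $F_1-1$, $F_1+F_2-1$ and $F_2$. Differentiating it gives

$$w=F_2(1-F_1)(1+F_1-F_2),\qquad I_{t\gamma}=-F_2(1-F_2)(1-F_1).$$

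Hence

$$\omega=\frac{2F_1(1-F_2)}{1+F_1-F_2}=\frac2{2+e^t+e^{\gamma-t}}.$$

Again (1.2) fails on every open set, and no prior is calibrated.

**Multivariate GLMs.** In the general model introduced in [6], each of the $m$ predictors has its own coefficient vector. Thus $Z_i=\mathrm{Id}_m\otimes z_i^T$ and $p=mq$. Assume (A0).

If $I(\theta)$ is the Hessian of a function, as for a canonical link, then $h=\nabla\log\det B$. The prior $\det B$ is then calibrated by Theorem 2.3.

In general, at zero slopes $\sum M_i=qI(\theta)^{-1}$. Along a curve of such parameters,

$$h^Td\beta=q\sum_{j,k,l}(I^{-1})_{kl}\,\partial_lI_{jk}\,d\theta^{(j)}. \tag{4.1}$$

If this form is not closed on $D_0$, the proof of Theorem 2.1(b) applies unchanged and gives (2.4).

For an example, let each observation be a pair of independent Poisson counts. One measures background and has mean $\lambda_1$. The other measures background plus signal and has mean $\lambda_1+\lambda_2$. Let the predictors be $\theta^{(j)}=\log\lambda_j$. Then

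$$I^{-1}=\begin{pmatrix}1/\lambda_1&-1/\lambda_2\\-1/\lambda_2&(2\lambda_1+\lambda_2)/\lambda_2^2\end{pmatrix},$$

and the sum in (4.1) equals

$$d\log\frac{\lambda_1\lambda_2^3}{\lambda_1+\lambda_2}+\frac{2\,d\lambda_1}{\lambda_2}.$$

This is not closed, so no prior is calibrated. Beyond $\sqrt n$ covariates, multivariate links can therefore behave differently from all univariate ones.
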